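\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sk}{\operatorname{skew}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\noindent{\bf\Large Chi-Square Approximations for Adjusted Likelihood Ratio Tests of Any Linear Hypothesis on Normal Precision Matrices When $n-p$ Is Large}

\vspace{20pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Consider $k\ge1$ independent samples of sizes $n_1,\dots,n_k$ from $p$-variate normal distributions, and the hypothesis that the $k$ precision matrices lie in a given linear subspace of codimension $f$. Equality of covariance matrices and the fit of any Gaussian graphical model are special cases. We take the log-likelihood ratio statistic against the unrestricted alternative, with $n_i$ replaced by $n_i-p-2$, which only rescales it when the sample sizes are equal. We adjust it to have mean $f$ and variance $2f$ conditionally on the null sufficient statistic. We prove that the adjusted statistic is approximately $\chi^2_f$ as soon as $\nu=\min_i n_i-p-2$ is large, uniformly in $p$, $k$, the subspace and the unknown parameters. For $\exp(-\nu^{1/3})\le\alpha\le1/2$, the test of nominal level $\alpha$ has size $\alpha\{1+O(\nu^{-1/2}\log^{3/2}(1/\alpha))\}$, with an absolute constant. The condition $\nu\to\infty$, the rate $\nu^{-1/2}$ and the exponent $1/3$ are optimal over this class of hypotheses. The results come from a limit theorem, valid in every dimension, for the log-density of a random vector whose potential is self-concordant with a large parameter.

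\section{Introduction}\label{intro}

Covariance structures are now routinely tested with a number of variables comparable to the number of observations, and often across many groups. The chi-square limit of Wilks~\cite{Wilks} for the likelihood ratio statistic is then unreliable. Corrected approximations have been found for the classical hypotheses of multivariate analysis, one hypothesis at a time. This paper gives a single approximation for all hypotheses that are linear in the precision matrices.

For $1\le i\le k$, let $x_{i1},\dots,x_{in_i}$ be a random sample from $N_p(\mu_i,\Sigma_i)$. The samples are independent and all parameters are unknown. Put
\[
A_i=\sum_{j=1}^{n_i}(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)',\qquad
\bA=(A_1,\dots,A_k),\qquad \Theta=(\Sigma_1^{-1},\dots,\Sigma_k^{-1}).
\]
Both $\bA$ and $\Theta$ belong to the space $\mathcal V$ of $k$-tuples of symmetric $p\times p$ matrices, with inner product $\langle\Theta,\bA\rangle=\sum_i\operatorname{tr}(\Theta_iA_i)$. A tuple is called positive definite if all its components are. Let $\cL\subset\mathcal V$ be a linear subspace of codimension $f\ge1$ that contains a positive definite tuple. We test
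\begin{equation}\label{test}
H_0:\ \Theta\in\cL\qquad\text{vs}\qquad H_a:\ \Theta\notin\cL .
\end{equation}
Such models go back to Anderson~\cite{Anderson}. They include sphericity, independence of groups of variables, the graphical models of Dempster~\cite{Dempster}, and the hypothesis $\Sigma_1=\dots=\Sigma_k$.

For the last hypothesis, Box~\cite{Box} developed the chi-square approximation to the modified statistic of Bartlett~\cite{Bartlett} with $p$ and $k$ fixed. Normal limits for growing $p$ were obtained by Bai et al.~\cite{Bai}, Jiang and Yang~\cite{JY} and Jiang and Qi~\cite{JQ}, and for growing $k$ by Dette and D\"ornemann~\cite{DD}. Jiang and Wang~\cite{JW} proved moderate deviation principles for several classical tests. He et al.~\cite{He} found, for seven such tests, the dimensions at which the unadjusted and the Bartlett-corrected chi-square approximations break down.

Our starting point is the paper of Guo and Qi~\cite{GQ}. They showed that Bartlett's statistic, once it is linearly adjusted to have asymptotic mean $f$ and variance $2f$, is approximately $\chi^2_f$ for all $k$ and all $p<\min_in_i$, provided $\min_in_i\to\infty$. One approximation thus serves in low and in high dimension. It is natural to ask whether this is a feature of one test or a general law.

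The proof in \cite{GQ} rests on a formula for the moments of the likelihood ratio as products of gamma functions. No such formula is available for a general subspace. The restricted estimator need not have a closed form, and the null distribution of the statistic may depend on unknown parameters. Results for general models, such as those of Portnoy~\cite{Portnoy} and Anastasiou and Reinert~\cite{AR}, require the number of parameters to be small relative to the sample size. See Chardon, Pathak and Zhivotovskiy~\cite{CPZ} for recent work on logistic regression. In \eqref{test}, both $f$ and $\dim\cL$ can be of order $kp^2$.

Our objective is to show that the phenomenon is general. We remove the unknown parameters by conditioning on the null sufficient statistic, a classical device used in high dimension by Huang, Di Caterina and Sartori~\cite{HDS} and Lin et al.~\cite{Lin}. We weight the $i$th sample by $n_i-p-2$, which is immaterial for equal sample sizes, and adjust the statistic by its conditional mean and variance. Theorem~\ref{thm1} states that the result is approximately $\chi^2_f$ for every subspace $\cL$ whenever $\min_in_i-p$ is large. It gives an explicit rate, and it controls the relative error of small $p$-values. Theorem~\ref{thm2} shows that the condition and the rate cannot be improved. Theorem~\ref{thm3} treats a conditional test for nested subspaces. Theorems~\ref{thm1} and \ref{thm3} follow from a general result on self-concordant densities, Theorem~\ref{thm4}.

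Section~\ref{main} contains the main results and some remarks. Section~\ref{examples} gives examples, and the proofs are in Section~\ref{proofs}.

\section{Main results}\label{main}

We begin with some notation. Let $G_f$ be the distribution function of $\chi^2_f$ and $c_f(\alpha)$ its upper $\alpha$-quantile. Put
\[
\nu_i=n_i-p-2,\qquad \nu=\min_{1\le i\le k}\nu_i,
\]
and assume $\nu\ge1$. Let $T$ be the orthogonal projection of $\bA$ onto $\cL$, and let $\Omega_T$ be the set of positive definite tuples $\bB$ whose projection onto $\cL$ is $T$. This is a bounded convex set of dimension $f$. Under $H_0$, the conditional density of $\bA$ given $T$ is proportional to
\begin{equation}\label{cond}
\prod_{i=1}^k|B_i|^{\nu_i/2},\qquad \bB\in\Omega_T,
\end{equation}
and involves no unknown parameter. Let $\hat\bA$ maximize \eqref{cond}, and define
\begin{equation}\label{M}
M=\sum_{i=1}^k\nu_i\log\frac{|\hat A_i|}{|A_i|}.
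\end{equation}
This is the statistic $-2\log\Lambda$ of the likelihood ratio test of \eqref{test}, with each $n_i$ replaced by $\nu_i$. These facts are checked in Section~\ref{proofmain}. If $n_1=\dots=n_k$, and in particular if $k=1$, then $M$ is a constant multiple of the usual $-2\log\Lambda$.

Let $\mu(T)$ and $\sigma^2(T)$ be the mean and variance of $M$ under \eqref{cond}. Following the adjustment in \cite{GQ}, we set
\begin{equation}\label{Z}
Z=f+\sqrt{2f}\;\frac{M-\mu(T)}{\sigma(T)} .
\end{equation}

\begin{theorem}\label{thm1}
There are absolute constants $C$ and $\nu_0$ with the following property. Let $k$, $p$ and $\cL$ be arbitrary and let $\nu\ge\nu_0$. Then, under $H_0$ in \eqref{test} and for every value of $T$:

\noindent{\rm(a)} For all $x>0$,
\begin{equation}\label{BE}
|P(Z\le x\mid T)-G_f(x)|\le\frac{C}{\sqrt\nu}\max\Big(1,\frac fx\Big).
\end{equation}
Moreover, $\sup_{x\in\R}|P(Z\le x\mid T)-G_f(x)|\le C\nu^{-1/6}$.

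\noindent{\rm(b)} For all $\alpha$ with $\exp(-\nu^{1/3})\le\alpha\le1/2$,
\begin{equation}\label{rel}
\Big|\frac{P(Z>c_f(\alpha)\mid T)}{\alpha}-1\Big|\le C\,\frac{\log^{3/2}(1/\alpha)}{\sqrt\nu}.
\end{equation}
\end{theorem}

The rejection region at level $\alpha$ is therefore $\{Z>c_f(\alpha)\}$. Averaging over $T$ shows that \eqref{BE} and \eqref{rel} also hold unconditionally, at every null parameter. The ratio of the true to the nominal size tends to one whenever $\nu\to\infty$, $\alpha\le1/2$ and $\log(1/\alpha)=o(\nu^{1/3})$.

The next theorem shows that these conclusions are sharp. Write $z_\alpha$ for the upper $\alpha$-quantile of $N(0,1)$.

\begin{theorem}\label{thm2}
Let $k=1$, and let $H_0$ state that the first variable is independent of the others, so that $f=p-1$. Let $p\to\infty$ with $\nu\ge1$ fixed. Then, under $H_0$, $(Z-f)/\sqrt{2f}$ converges in distribution to a variable $Y_\nu$ that is not normal. As $\nu\to\infty$,
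\[
P(Y_\nu\le0)-\frac12\sim\frac1{6\sqrt{\pi\nu}},
\]
and, for $\alpha=\exp(-\gamma\nu^{1/3})$ with $\gamma>0$ fixed, $P(Y_\nu>z_\alpha)/\alpha\to\exp(2\gamma^{3/2}/3)$.
\end{theorem}

Since $(\chi^2_f-f)/\sqrt{2f}$ is asymptotically normal, the chi-square approximation fails in this example when $\nu$ is bounded. Also, neither the rate $\nu^{-1/2}$ nor the range $\log(1/\alpha)=o(\nu^{1/3})$ can be improved.

Now let the alternative be a subspace $\cL_1$ that strictly contains $\cL$. Let $U$ be the projection of $\bA$ onto $\cL_1\cap\cL^\perp$, and let $q(\cdot\mid T)$ be its conditional density under $H_0$. As in Fisher's exact test, we reject when $q(U\mid T)$ is small. For $\cL_1=\mathcal V$ this is the test based on $M$. For other $\cL_1$ it is in general not the likelihood ratio test.

\begin{theorem}\label{thm3}
Theorem~\ref{thm1} remains true when $M$ is replaced by $-2\log q(U\mid T)$ and $f$ by $\dim\cL_1-\dim\cL$.
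\end{theorem}

To state the general result, call a function $F:\R^d\to(-\infty,\infty]$ \emph{$\beta$-self-concordant} if it is convex and lower semicontinuous, the set $\{F<\infty\}$ is open and nonempty, and on this set $F$ is $C^3$, $F''$ is positive definite, and
\begin{equation}\label{sc}
|F'''(x)[h,h,h]|\le2\beta^{-1/2}\,F''(x)[h,h]^{3/2},\qquad h\in\R^d .
\end{equation}
Thus $F/\beta$ is standard self-concordant in the sense of Nesterov and Nemirovskii~\cite{NN}.

\begin{theorem}\label{thm4}
There are absolute constants $C$ and $\nu_0$ with the following property. Let $X_0$ have a density proportional to $e^{-F}$ on $\R^d$, where $F$ is $(\nu/2)$-self-concordant and $\nu\ge\nu_0$. Let $X$ be the image of $X_0$ under a linear map onto $\R^f$, $1\le f\le d$, and let $q$ be the density of $X$. Put
\[
W=-2\log q(X),\qquad Z=f+\sqrt{2f}\,\frac{W-EW}{\sqrt{\Var W}}.
\]
Then $Z$ satisfies {\rm(a)} and {\rm(b)} of Theorem~\ref{thm1}, without the conditioning.
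\end{theorem}

\noindent{\bf Remark 1.} Suppose $\nu\to\infty$. By Theorem~\ref{thm1}(a), $(M-\mu(T))/\sigma(T)$ is asymptotically standard normal under $H_0$ if and only if $f\to\infty$. The dichotomy found in \cite{GQ} therefore holds for every hypothesis \eqref{test}.

\medskip

\noindent{\bf Remark 2.} For the hypothesis $\Sigma_1=\dots=\Sigma_k$, the theorem of \cite{GQ} also allows bounded $n_i-p$, and it uses Bartlett's weights $n_i-1$ when the sample sizes differ. Theorem~\ref{thm1} does not contain these two cases. Neither extends to general subspaces, by Theorem~\ref{thm2} and Section~\ref{weights}.

\medskip

\noindent{\bf Remark 3.} The moments $\mu(T)$ and $\sigma^2(T)$ are known functions of the data. They have closed forms in classical problems. In general they must be computed by integrating against the log-concave density \eqref{cond}, and we do not study this computation. An exact Monte Carlo test, as in \cite{Lin}, needs about $1/\alpha$ resamples before it can reject at level $\alpha$. By \eqref{rel}, two moments determine $p$-values as small as $\exp(-o(\nu^{1/3}))$ up to a factor $1+o(1)$.

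\medskip

\noindent{\bf Remark 4.} The variable $-\log q(X)$ is the information content of $X$. For log-concave $q$, its concentration was studied by Bobkov and Madiman~\cite{BM} and Fradelizi, Madiman and Wang~\cite{FMW}. Theorem~\ref{thm4} identifies the shape of its distribution under \eqref{sc}. The Laplace approximations of Spokoiny~\cite{Spok} and Katsevich~\cite{Kat} show that $X$ itself is nearly normal when its dimension, or effective dimension, is small relative to the sample size. In Theorem~\ref{thm4}, $X$ may be far from normal.

\section{Examples}\label{examples}

\subsection{Equality of covariance matrices}

Here $f=\frac12p(p+1)(k-1)$, and $T$ is equivalent to $A=\sum_iA_i$. Put $n=\sum_in_i$ and $\nu_+=\sum_i\nu_i$. Then $\hat A_i=\nu_iA/\nu_+$, and $M$ is independent of $T$ under $H_0$ by Basu's theorem. Let $\psi$ be the digamma function and $\psi_p(x)=\sum_{j=1}^p\psi(x-\frac{j-1}2)$. The moments of Wishart log-determinants give
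\begin{align*}
\mu(T)&=\nu_+\psi_p\Big(\frac{n-k}2\Big)-\sum_i\nu_i\psi_p\Big(\frac{n_i-1}2\Big)+p\sum_i\nu_i\log\frac{\nu_i}{\nu_+},\\
\sigma^2(T)&=\sum_i\nu_i^2\psi_p'\Big(\frac{n_i-1}2\Big)-\nu_+^2\psi_p'\Big(\frac{n-k}2\Big).
\end{align*}
For equal sample sizes, $Z$ is the adjusted statistic of \cite{GQ} with the exact variance in place of the asymptotic one.

\subsection{Graphical models and partial equality}

Let $k=1$, and let $\cL$ consist of the matrices that vanish at the missing edges of a graph. Then $f$ is the number of missing edges, and $T$ records the entries of $A_1$ on the diagonal and on the edges. The matrix $\hat A_1$ is the completion of these entries with largest determinant, and $M$ is $\nu/n_1$ times the deviance. Theorem~\ref{thm1} needs no assumption of decomposability or sparsity, and none on the eigenvalues of $\Sigma_1$. It allows $p/n_1\to1$ as long as $n_1-p\to\infty$.

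With $k\ge2$, one can test in the same way that the $k$ precision matrices agree on any prescribed set of entries, or that they share a prescribed pattern of zeros.

\subsection{The choice of weights}\label{weights}

Let $k=2$, and let $H_0$ state that $(\Sigma_1^{-1})_{11}=(\Sigma_2^{-1})_{11}$, so that $f=1$. Put $s_i=1/(A_i^{-1})_{11}$ and $B=s_1/(s_1+s_2)$. Under $H_0$, $B$ is independent of $T$ and has the beta distribution with parameters $(n_1-p)/2$ and $(n_2-p)/2$. With Bartlett's weights, the statistic is
\[
-(n_1-1)\log B-(n_2-1)\log(1-B)+\text{constant}.
\]
Take $n_1=2p$, $n_2=4p$ and $p\to\infty$. Then $B$ concentrates at $1/4$, while the minimizer of this function tends to $1/3$. By the delta method the statistic is asymptotically normal, so no linear function of it converges to $\chi^2_1$. The weights $\nu_i$ place the minimizer at the mode of $B$.

\subsection{Concluding remark}

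The uniform chi-square approximation does not depend on product formulas for moments. It comes from the self-concordance of the log-determinant, which survives restriction to any affine subspace. For normal data, the accuracy of the adjusted test is bounded in terms of $\min_in_i-p$ alone.

\section{Proofs}\label{proofs}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute. Norms of matrices and tensors are operator norms, and $\sk(Y)=E(Y-EY)^3/(\Var Y)^{3/2}$. We write $\e=\beta^{-1/2}$ and $\|h\|_x=F''(x)[h,h]^{1/2}$. The notation $X\sim e^{-F}$ means that $e^{-F}$ is integrable and that the density of $X$ is proportional to it.

We use the following facts from \cite[Chapter 2]{NN} and \cite[Section 5.1]{Nes}. The function $-\log|B|$ is $1$-self-concordant on the positive definite matrices. If $F$ is $\beta$-self-concordant, then so are its restrictions to affine subspaces, its compositions with invertible affine maps, and its sums with convex quadratics. The multiple $sF$ is $s\beta$-self-concordant, and a sum of self-concordant functions is self-concordant with the smallest of their parameters. Furthermore,
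\begin{equation}\label{tri}
|F'''(x)[h_1,h_2,h_3]|\le2\e\|h_1\|_x\|h_2\|_x\|h_3\|_x .
\end{equation}
If $r=\e\|y-x\|_x<1$, then $F(y)<\infty$ and
\begin{equation}\label{dikin}
(1-r)^2F''(x)\preceq F''(y)\preceq(1-r)^{-2}F''(x).
\end{equation}
In dimension one, \eqref{sc} says that $(F'')^{-1/2}$ is $\e$-Lipschitz.

We also use the inequality of Brascamp and Lieb~\cite{BL}: if $X\sim e^{-F}$ and $F''\succ0$, then
\begin{equation}\label{BL}
\Var g(X)\le E\big[\nabla g(X)'F''(X)^{-1}\nabla g(X)\big].
\end{equation}
Finally, a sequence of log-concave densities that converges in $L^1$ also converges almost everywhere, and its terms have a common bound of the form $K_1e^{-|x|/K_2}$; see Cule and Samworth~\cite[Proposition 2]{CS} and its proof. In particular, all moments converge.

\subsection{Some auxiliary lemmas}

Call $F$ \emph{regular} if it is $C^3$ on all of $\R^d$ and $\delta I\preceq F''\preceq\delta^{-1}I$ for some $\delta>0$. Let $\cS_\beta$ be the class of probability densities, in any dimension, that are $L^1$ limits of densities proportional to $e^{-F}$ with $F$ regular and $\beta$-self-concordant.

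\begin{lemma}\label{approx}
If $F$ is $\beta$-self-concordant and $X\sim e^{-F}$, then the density of $X$ belongs to $\cS_\beta$.
\end{lemma}

\noindent{\it Proof.} Let $F^\lambda(x)=\min_y\{F(y)+|x-y|^2/(2\lambda)\}$. The minimizer $y=y(x)$ solves $x=y+\lambda\nabla F(y)$, so it is a $C^2$ function of $x$, and $\nabla F^\lambda(x)=\nabla F(y)$. With $\tilde h=(I+\lambda F''(y))^{-1}h$, differentiation gives
\[
(F^\lambda)''(x)[h,h]=F''(y)[\tilde h,\tilde h]+\lambda|F''(y)\tilde h|^2\le|h|^2/\lambda,\qquad
(F^\lambda)'''(x)[h,h,h]=F'''(y)[\tilde h,\tilde h,\tilde h].
\]
Hence $F^\lambda+\lambda|x|^2$ is regular and $\beta$-self-concordant. It converges pointwise to $F$ as $\lambda\downarrow0$, and it is at least $F^1$ for $\lambda\le1$. Since $F$ grows at least linearly, so does $F^1$. Dominated convergence completes the proof.\done

The next lemma is a third-order analogue of the theorem of Pr\'ekopa~\cite{Prek} on marginals of log-concave densities. We use it as a tool and give a full proof.

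\begin{lemma}\label{marginal}
For $\beta\ge1$, the class $\cS_\beta$ is closed under surjective linear maps.
\end{lemma}

\noindent{\it Proof.} Let $F$ be regular and $\beta$-self-concordant on $\R^d$, and let $N$ be a standard normal vector. We first show that
\[
F_s(x)=-\log Ee^{-F(x+\sqrt sN)},\qquad 0\le s\le1,
\]
is regular and $\beta$-self-concordant.

Let $Y$ have density proportional to $\exp\{-F(y)-|y-x|^2/(2s)\}$. Write $F_h,F_{hh},F_{hhh}$ for the derivatives of $F$ in the direction $h$, evaluated at $Y$. Then
\[
F_s''[h,h]=EF_{hh}-\Var F_h,\qquad
F_s'''[h,h,h]=EF_{hhh}-3\Cov(F_{hh},F_h)+E(F_h-EF_h)^3 .
\]
The potential of $Y$ has Hessian at least $I/s$, $\nabla F$ is Lipschitz, and $F''$ and $F'''$ are bounded. So $F_s''$ and $F_s'''$ are bounded on $[0,1]\times\R^d$. They are continuous there by dominated convergence. Also, \eqref{BL} gives $F_s''=I/s-\Cov(Y)/s^2\succeq\delta(1+\delta)^{-1}I$. Thus $F_s$ is regular, and $|\nabla F_s|$ grows at most linearly, uniformly in $s$.

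For $s>0$, $F_s$ is smooth and $\partial_sF_s=\frac12\Delta F_s-\frac12|\nabla F_s|^2$. For a fixed unit vector $h$, put
\[
a=F_s''[h,h],\qquad b=F_s'''[h,h,h],\qquad w=F_s''h,\qquad m=ba^{-3/2}.
\]
Let $\mathcal D=\partial_s-\frac12\Delta+\nabla F_s\cdot\nabla$. Differentiating the equation for $F_s$ in the direction $h$ gives $\mathcal Da=-|w|^2$ and $\mathcal Db=-3w\cdot\nabla a$. Put $\mathcal D_1=\mathcal D-\frac32a^{-1}\nabla a\cdot\nabla$. The chain rule yields
\[
\mathcal D_1m=-3a^{-3/2}\,w\cdot\nabla a+\tfrac32ba^{-5/2}|w|^2+\tfrac38ba^{-7/2}|\nabla a|^2 .
\]
Suppose that $h$ maximizes $m(s,x,\cdot)$. The first-order condition is $F_s'''[h,h,\cdot]=(b/a)w$, that is, $\nabla a=(b/a)w$. At such a point,
\begin{equation}\label{key}
\mathcal D_1m=\frac38\,\frac{|w|^2}{a}\,m(m^2-4).
\end{equation}

Let $\langle x\rangle=(1+|x|^2)^{1/2}$ and $u=m-2\e-\eta e^{Ks}\langle x\rangle$, where $\eta>0$. Since $m$ is bounded, $u<0$ for large $|x|$. By \eqref{sc}, $u<0$ at $s=0$. If $u$ is not negative everywhere, there is a first time $s>0$, and a pair $(x,h)$, at which $u=0$. At this point $\mathcal D_1u\ge0$, and $h$ maximizes $m$. Since $\e\le1$, \eqref{key} gives
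\[
\mathcal D_1m\le K_1(m-2\e)=K_1\eta e^{Ks}\langle x\rangle .
\]
The drift of $\mathcal D_1$ grows at most linearly, so $\mathcal D_1(e^{Ks}\langle x\rangle)\ge(K-K_2)e^{Ks}\langle x\rangle$. Here $K_1$ and $K_2$ depend only on $F$ and $d$. For $K>K_1+K_2$ we get $\mathcal D_1u<0$, a contradiction. Letting $\eta\to0$ gives $m\le2\e$. Replacing $h$ by $-h$ proves \eqref{sc} for $F_s$.

By a linear change of variables, the same holds for convolution with any nonsingular normal density. To prove the lemma it suffices to treat a coordinate projection $(x_1,x_2)\mapsto x_1$ and a regular $F$, because linear maps do not increase $L^1$ distances. Convolve $e^{-F}$ with the normal density of covariance $\operatorname{diag}(\eta I,\eta^{-1}I)$, and restrict to $x_2=0$. The result has a regular $\beta$-self-concordant potential. It is proportional to the convolution of $\int e^{-F(\cdot,x_2)-\eta|x_2|^2/2}dx_2$ with the $N(0,\eta I)$ density. After normalization it converges in $L^1$ to the marginal density as $\eta\to0$.\done

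\begin{lemma}\label{oned}
Let $Y$ be a real variable with mean $0$, variance $1$ and a density in $\cS_\beta$, where $\beta\ge4$. Then $|EY^3|\le C\e$ and
\[
|Ee^{i\xi Y}-e^{-\xi^2/2}|\le C\e\min(\xi^2,\xi^{-2}),\qquad\xi\ne0.
\]
\end{lemma}

\noindent{\it Proof.} By approximation, we may assume that the density is $q=e^{-V}$ with $V$ regular. Put $u=V''(Y)^{1/2}$ and $w=1/u$. As functions of $Y$, they satisfy $|w'|\le\e$ and $|u'|\le\e u^2$. By \eqref{BL},
\[
\Var u\le\e^2Eu^2,\qquad\Var w\le\e^2Ew^2,\qquad1=\Var Y\le Ew^2 .
\]
With $D=(Eu^2Ew^2)^{1/2}$, it follows that
\[
(1-\e^2)D\le Eu\,Ew=1-\Cov(u,w)\le1+\e^2D.
\]
Hence $Eu^2\le D^2\le1+C\e^2$. Integration by parts gives $E(V'(Y)-Y)^2=Eu^2-1$. Therefore
\[
E(V'(Y)-Y)^2\le C\e^2,\qquad E|V''(Y)-1|\le C\e .
\]

Let $\phi$ be the standard normal density. By the Gaussian logarithmic Sobolev inequality \cite{BGL},
\[
\int(\sqrt q-\sqrt\phi)^2\le\int q\log(q/\phi)\le\tfrac12E(V'(Y)-Y)^2\le C\e^2 .
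\]
Log-concavity gives $EY^6\le C$. So the Cauchy--Schwarz inequality yields $\int(1+|y|^3)|q-\phi|\le C\e$. This proves the bound on $EY^3$ and, as the means agree, the bound $C\e\xi^2$. Finally,
\[
q''-\phi''=(y^2-1)(q-\phi)+\{(V')^2-y^2-(V''-1)\}q
\]
has $L^1$ norm at most $C\e$. This gives the bound $C\e\xi^{-2}$.\done

We now pass from linear functions of $X$ to $F(X)$. The construction adapts the standard barrier for an epigraph \cite[Section 5.3]{Nes}. We let its weight depend on the frequency of the characteristic function.

\begin{lemma}\label{normal}
Let $F$ be $\beta$-self-concordant, $X\sim e^{-F}$, $H=F(X)$ and $\sigma^2=\Var H$. If $\beta\ge36$ and $\sigma\ge12$, then
\[
\sup_y\Big|P\Big(\frac{H-EH}\sigma\le y\Big)-\Phi(y)\Big|+|\sk(H)|\le C\Big(\e+\frac1\sigma\Big),
\]
where $\Phi$ is the standard normal distribution function.
\end{lemma}

\noindent{\it Proof.} For $b\ge36$, let $S$ be independent of $X$, with density proportional to $y^be^{-y/2}$ on $(0,\infty)$. Then $(X,H+S)\sim e^{-\Psi}$, where
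\[
\Psi(x,t)=\tfrac12F(x)+\tfrac12t-b\log(t-F(x)),\qquad t>F(x).
\]
Fix a direction $(h,h_0)$. Put $y=t-F(x)$, $Q=F''[h,h]$ and $u=(h_0-\nabla F\cdot h)/y$. In this direction,
\[
\Psi''=Q\Big(\frac12+\frac by\Big)+bu^2,\qquad
\Psi'''=F'''[h,h,h]\Big(\frac12+\frac by\Big)-bu\Big(2u^2+\frac{3Q}y\Big).
\]
Since $Q\le2\Psi''$ and $u^2\le\Psi''/b$, we get $|\Psi'''|\le2\e_b(\Psi'')^{3/2}$, where
\[
\e_b=\sqrt2\,\e+\frac3{2\sqrt b}\le\frac12 .
\]
The function $\Psi$ tends to infinity at the boundary of its domain, so it is $\e_b^{-2}$-self-concordant. By Lemmas~\ref{approx} and \ref{marginal}, Lemma~\ref{oned} applies to the standardized version of $H+S$, with $\e_b$ in place of $\e$.

The variance of $S$ is $4(b+1)$, and its third cumulant is $16(b+1)$. Taking $b=\sigma^2$ and subtracting cumulants proves the bound on $\sk(H)$.

Next let $0<|\xi|\le\sigma/12$, and choose $b=\sigma^2/(1+\xi^2)\ge72$. Put $t=\xi/\sigma$ and $\rho=4(b+1)/\sigma^2$. Then $bt^2\le1$, $\rho\le8$ and $\rho\xi^2\le8$. We have
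\begin{align*}
Ee^{it(S-ES)}&=(1-2it)^{-(b+1)}e^{-2it(b+1)}=\exp\{-\rho\xi^2/2+O(|t|)\},\\
Ee^{it(H+S-EH-ES)}&=e^{-(1+\rho)\xi^2/2}+O\big(\e_b\min(\xi^2,\xi^{-2})\big).
\end{align*}
The first expression is bounded away from zero. Dividing the second by the first gives
\[
|Ee^{it(H-EH)}-e^{-\xi^2/2}|\le\frac{C|\xi|}\sigma e^{-\xi^2/2}+C\Big(\e+\frac{1+|\xi|}\sigma\Big)\min(\xi^2,\xi^{-2}).
\]
After division by $|\xi|$, the right side has integral at most $C(\e+1/\sigma)$. Esseen's smoothing inequality \cite[Chapter V]{Petrov} on $|\xi|\le\sigma/12$ completes the proof.\done

\begin{lemma}\label{variance}
Let $F$ be $\beta$-self-concordant on $\R^f$ and $X\sim e^{-F}$. If $\min(\beta,f-1)\ge16$, then $\Var F(X)\ge c\min(\beta,f)$.
\end{lemma}

\noindent{\it Proof.} Put the minimizer of $F$ at the origin. It suffices to bound the conditional variance given $X/|X|=\omega$. Let $g(r)=F(r\omega)$, which is increasing and convex for $r\ge0$. Conditionally, $|X|\sim e^{-V}$ with $V(r)=g(r)-(f-1)\log r$, and $V$ is $16$-self-concordant.

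Let $r_0$ minimize $V$, and put $\kappa=V''(r_0)^{-1/2}$. By \eqref{dikin}, $1/4\le\kappa^2V''\le4$ on $[r_0-2\kappa,r_0+2\kappa]$. So $V-V(r_0)\le8$ on this interval. By convexity, $V(r)-V(r_0)\ge|r-r_0|/(4\kappa)$ outside it. Thus the events $\{|X|\le r_0\}$ and $\{|X|\ge r_0+\kappa\}$ both have conditional probability at least $c$. The conditional variance of $g(|X|)$ is therefore at least $cg'(r_0)^2\kappa^2$.

Put $y=g''(r_0)^{1/2}/g'(r_0)$. Since $g'(r_0)=(f-1)/r_0$,
\[
\{g'(r_0)\kappa\}^{-2}=y^2+\frac1{f-1}.
\]
As $(g'')^{-1/2}$ is $\e$-Lipschitz and $g'(0)=0$,
\[
g'(r_0)\ge\int_0^{r_0}\{g''(r_0)^{-1/2}+\e t\}^{-2}dt=\frac{r_0g''(r_0)}{1+\e r_0g''(r_0)^{1/2}} .
\]
Since $r_0g''(r_0)^{1/2}=(f-1)y$, this says that $y\le\e+1/((f-1)y)$. Hence $y\le\e+(f-1)^{-1/2}$, and the lemma follows.\done

When $f$ is small relative to $\beta$, the normal approximation is too crude. We then use Stein's method for the gamma law, as in Nourdin and Peccati~\cite{NP}. We combine it with the covariance representation of Helffer and Sj\"ostrand~\cite{HS} and a second-order estimate in the spirit of Chatterjee~\cite{Chat}.

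\begin{lemma}\label{small}
There is an absolute constant $c_0>0$ with the following property. Let $F$ be $\beta$-self-concordant on $\R^f$ with $f\le c_0\beta$. Let $X\sim e^{-F}$, $W=2F(X)$ and $Z=f+\sqrt{2f}(W-EW)/\sqrt{\Var W}$. Then $\Var W\ge f$, $|\sk(W)-\sqrt{8/f}|\le C\e$, and
\[
|P(Z\le x)-G_f(x)|\le C\e\max(1,f/x),\qquad x>0.
\]
\end{lemma}

\noindent{\it Proof.} After an affine change of variables and the subtraction of a constant, $F(0)=0$, $\nabla F(0)=0$ and $F''(0)=I$.

\emph{Step 1: truncation.} By \eqref{tri} and \eqref{dikin}, $\|F'''(x)\|\le16\e$ for $|x|\le1/(2\e)$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\delta\le1/4$, put $\rho=\delta/\e$ and
\[
\zeta(x)=\chi(|x|/\rho)\{F(x)-|x|^2/2\},\qquad\tilde F(x)=|x|^2/2+\zeta(x),
\]
with $\zeta=0$ for $|x|\ge2\rho$. Taylor's formula and the product rule give
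\begin{equation}\label{zeta}
\|\nabla^j\zeta(x)\|\le C\e|x|^{3-j},\qquad j=0,1,2,3,
\end{equation}
with $C$ independent of $\delta$. Choose an absolute $\delta$ so small that $\frac12I\preceq\tilde F''\preceq\frac32I$. Let $\tilde X\sim e^{-\tilde F}$ and $\tilde W=2\tilde F(\tilde X)$. Since $x\cdot\nabla\tilde F\ge|x|^2/2$, integration by parts gives $E|\tilde X|^{2j}\le Cf^j$ for $j\le4$.

Take $c_0\le\delta^2$, so that $\rho^2\ge f$. For $|x|\le\rho$ we have $F=\tilde F\le|x|^2$, so $\int_{|x|\le\rho}e^{-F}\ge1/2$. For $|x|>\rho$, convexity shows that $F$ and $\tilde F$ are at least $\rho|x|/4$. Hence
\[
\int_{|x|>\rho}(1+F)^3e^{-F}\le Ce^{-\rho^2/16}\int_{\R^f}e^{-\sqrt f|x|/16}dx\le C^fe^{-\delta^2\beta/16}\le e^{-c\beta}
\]
if $c_0$ is small enough. The same bound holds for $\tilde F$. It follows that the laws of $W$ and $\tilde W$ differ by $O(e^{-c\beta})$ in total variation and in their first three moments.

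\emph{Step 2: a Stein identity.} Let $R=2\tilde F-x\cdot\nabla\tilde F=2\zeta-x\cdot\nabla\zeta$. This function is $C^2$ with compact support, and \eqref{zeta} gives $\|\nabla^jR\|\le C\e|x|^{3-j}$ for $j\le2$. Let $P_t$ be the semigroup of the diffusion $dX_t=-\nabla\tilde F(X_t)dt+\sqrt2\,dB_t$, and put $v=\int_0^\infty\nabla P_tR\,dt$.

In the rest of this step, functions are evaluated at $\tilde X$. Let $g$ be a Lipschitz function or a polynomial. Integration by parts and the semigroup representation of the covariance give
\[
E[(\tilde X\cdot\nabla\tilde F-f)g(\tilde W)]=2E[\tilde X\cdot\nabla\tilde F\,g'(\tilde W)],\qquad
\Cov(R,g(\tilde W))=2E[v\cdot\nabla\tilde F\,g'(\tilde W)].
\]
Since $\tilde W=\tilde X\cdot\nabla\tilde F+R$, we obtain $E\tilde W=f+ER$ and
\begin{equation}\label{stein}
E[(\tilde W-E\tilde W)g(\tilde W)]=E[\tau g'(\tilde W)],\qquad\tau=2\tilde W+U,\quad U=2v\cdot\nabla\tilde F-2R.
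\end{equation}

The first derivative of $X_t$ with respect to its starting point has norm at most $e^{-t/2}$. By Duhamel's formula, the second has norm at most $C\e\int_0^te^{-(t-s)/2}e^{-s}ds\le C\e e^{-t/2}$. Therefore
\[
|\nabla P_tR|\le e^{-t/2}P_t|\nabla R|,\qquad
\|\nabla^2P_tR\|\le e^{-t}P_t\|\nabla^2R\|+C\e e^{-t/2}P_t|\nabla R| .
\]
As $P_t$ is a contraction on $L^4$,
\[
(E|v|^4)^{1/4}\le C\e f,\qquad(E\|\nabla v\|^4)^{1/4}\le C(\e\sqrt f+\e^2f)\le C\e\sqrt f .
\]
Now $\nabla U=2(\nabla v)\nabla\tilde F+2\tilde F''v-2\nabla R$. By \eqref{BL} and the Cauchy--Schwarz inequality,
\begin{equation}\label{U}
\Var U\le C\e^2f^2,\qquad E|U|+E|R|\le C\e f^{3/2}.
\end{equation}

Take $g(w)=w$ and then $g(w)=(w-E\tilde W)^2$ in \eqref{stein}. This gives
\[
\Var\tilde W=E\tau=2f\{1+O(\e\sqrt f)\},\qquad
E(\tilde W-E\tilde W)^3=4\Var\tilde W+2\Cov(U,\tilde W).
\]
For small $c_0$, these formulas, \eqref{U} and Step 1 prove the first two assertions. They also show that
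\[
\lambda:=\sqrt{2f/\Var W}=1+O(\e\sqrt f).
\]

\emph{Step 3: the Stein equation.} Put
\[
I_-(w)=\frac12\int_0^1u^{f/2-1}e^{w(1-u)/2}du\quad(w\in\R),\qquad
I_+(w)=\frac12\int_1^\infty u^{f/2-1}e^{w(1-u)/2}du\quad(w>0).
\]
For $w>0$, these equal $G_f(w)/(2wG_f'(w))$ and $(1-G_f(w))/(2wG_f'(w))$. Fix $x>0$. Let $g=(1-G_f(x))I_-$ on $(-\infty,x]$ and $g=G_f(x)I_+$ on $(x,\infty)$. Then $g$ is continuous, and for $w\ne x$,
\[
2wg'(w)-(w-f)g(w)=\mathbf 1\{w\le x\}-G_f(x).
\]
The function $I_-$ is increasing and convex, and $I_+$ is decreasing and convex. So the supremum of $|g'|$ is one of its one-sided limits at $x$. These limits have opposite signs, and by the equation they differ by $1/(2x)$. Hence $|g'|\le1/(2x)$. Also, $0\le g\le g(x)\le I_-(f)+I_+(f)\le C$.

Let $\tilde Z=f+\lambda(\tilde W-EW)$. By \eqref{stein} and Step 1,
\[
P(Z\le x)-G_f(x)=E[(2\tilde Z-\lambda^2\tau)g'(\tilde Z)]+O(e^{-c\beta}).
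\]
Moreover,
\[
\lambda^2\tau-2\tilde Z=\lambda^2(U-EU)+2(\lambda^2-\lambda)(\tilde W-E\tilde W)+O(e^{-c\beta}).
\]
By \eqref{U}, this has $L^1$ norm at most $C\e f$. The last assertion follows.\done

\begin{lemma}\label{all}
There is an absolute constant $\beta_0$ with the following property. Let $F$ be $\beta$-self-concordant on $\R^f$, where $f\ge1$ and $\beta\ge\beta_0$. Let $X\sim e^{-F}$, $H=F(X)$ and $Z=f+\sqrt{2f}(H-EH)/\sqrt{\Var H}$. Then
\begin{gather}
\Var H\ge c\min(f,\beta),\label{a1}\\
|\sk(H)-\sqrt{8/f}|\le C\e,\label{a2}\\
|P(Z\le x)-G_f(x)|\le C\e\max(1,f/x),\qquad x>0.\label{a3}
\end{gather}
\end{lemma}

\noindent{\it Proof.} For $f\le c_0\beta$, this is Lemma~\ref{small}. For $f>c_0\beta$, Lemma~\ref{variance} gives $\Var H\ge c\beta$. So the bound in Lemma~\ref{normal} is at most $C\e$. In this case $\sqrt{8/f}\le C\e$. By the Berry--Esseen theorem, the distribution function of $(\chi^2_f-f)/\sqrt{2f}$ is within $C/\sqrt f\le C\e$ of $\Phi$.\done

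The last lemma treats small tail probabilities by Cram\'er's change of measure \cite[Chapter VIII]{Petrov}. The point is that tilting the law of $F(X)$ replaces $F$ by a multiple of $F$, to which Lemma~\ref{all} applies again.

\begin{lemma}\label{cramer}
In the setting of Lemma~\ref{all}, let $\beta$ exceed a sufficiently large absolute constant. If $x\ge f$ and $L:=-\log(1-G_f(x))\le2\beta^{1/3}$, then
\[
\frac{P(Z>x)}{1-G_f(x)}=1+O\big(\e(1+L)^{3/2}\big).
\]
\end{lemma}

\noindent{\it Proof.} Put $\sigma^2=\Var H$, $H^*=(H-EH)/\sigma$ and $\Lambda(\theta)=\log Ee^{\theta H^*}$ for $0\le\theta<\sigma$. Tilting by $e^{\theta H^*}$ gives the law with density proportional to $e^{-sF}$, where $s=1-\theta/\sigma$. We write $E_s$, $\Var_s$ and $\sk_s$ for moments under this law. Its potential is $s\beta$-self-concordant.

Regard $\theta$, $s$, $D=\Lambda''(\theta)^{1/2}$ and $I=\theta u-\Lambda(\theta)$ as functions of $u=\Lambda'(\theta)$. Then $D(0)=1$, $\theta(0)=I(0)=0$, and
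\begin{equation}\label{ode}
D'=\tfrac12\sk_s(H),\qquad\theta'=D^{-2},\qquad I'=\theta .
\end{equation}
For $\Gamma^*=(\chi^2_f-f)/\sqrt{2f}$, the corresponding functions are
\[
D_0(u)=1+u\sqrt{2/f},\qquad\theta_0(u)=\frac u{D_0(u)},\qquad J(u)=\int_0^u\theta_0 .
\]
Since $\theta_0$ is increasing and concave, $u^2/(2D_0)\le J\le u^2/D_0$. This implies
\begin{equation}\label{J}
u\le(2JD_0)^{1/2},\qquad J/f\le D_0\le C(1+J).
\end{equation}
Let $z=(x-f)/\sqrt{2f}$. Chernoff's bound gives $J(z)\le L\le2\beta^{1/3}$.

\emph{Step 1: the range of the tilt.} We have $I=\int_s^1(1-t)\Var_t(H)\,dt$. For $t\ge\beta^{-1/2}$, \eqref{a1} applied to $tF$ gives $\Var_t(H)\ge ct^{-2}\min(f,\sqrt\beta)$. Therefore
\[
I\ge c\min(f,\sqrt\beta)/s\qquad\text{for }\beta^{-1/2}\le s\le1/2 .
\]
In particular, $I\ge c\sqrt\beta$ at $s=\beta^{-1/2}$. So for large $\beta$ there is $u_1$ with $I(u_1)=9\beta^{1/3}$, and on $[0,u_1]$ we have $s>\beta^{-1/2}$ and
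\begin{equation}\label{s}
1/s\le C(1+I/f).
\end{equation}
By \eqref{ode} and \eqref{a2} applied to $sF$,
\begin{equation}\label{Dprime}
|D'-D_0'|\le C\e(1+I/f)^{1/2}\qquad\text{on }[0,u_1].
\end{equation}

\emph{Step 2: comparison with the chi-square law.} Let $u_2$ be the largest $u\le\min(z,u_1)$ such that $D\ge D_0/2$ on $[0,u]$. On $[0,u_2]$, \eqref{ode} gives $I\le4J$. Then \eqref{Dprime} and \eqref{J} give
\[
|D(u)-D_0(u)|\le C\e uD_0(u)^{1/2}\le C\e J(u)^{1/2}D_0(u).
\]
Put $\eta=\e J(z)^{1/2}\le C\beta^{-1/3}$. For large $\beta$ we get $D(u_2)>D_0(u_2)/2$. Also, $I(u_2)\le8\beta^{1/3}<I(u_1)$. Hence $u_2=z$. Integrating \eqref{ode} and using \eqref{s}, we find that at $u=z$,
\begin{equation}\label{compare}
I=J\{1+O(\eta)\},\qquad\lambda:=\theta D=z\{1+O(\eta)\},\qquad1/s\le CD_0 .
\end{equation}

\emph{Step 3: change of measure.} Take the tilt with $u=z$. Under it, $Y=(H^*-z)/D$ has mean $0$ and variance $1$, and
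\[
P(Z>x)=e^{-I}E_s[e^{-\lambda Y};Y>0].
\]
A tilted chi-square variable is a multiple of a chi-square variable, and $\theta_0D_0=z$. So the same identity for $\Gamma^*$ reads
\[
1-G_f(x)=e^{-J}Q(z),\qquad\text{where }Q(t)=E[e^{-t\Gamma^*};\Gamma^*>0].
\]
By \eqref{a3} applied to $sF$, the distribution functions of $Y$ and $\Gamma^*$ differ by at most $C(s\beta)^{-1/2}$ on $[0,\infty)$. Integration by parts and \eqref{compare} give
\[
E_s[e^{-\lambda Y};Y>0]=Q(\lambda)+O(\e D_0^{1/2}).
\]
Uniformly in $f\ge1$, the density of $\Gamma^*$ is at most $C$ on $(0,\infty)$ and at least $c$ on $(0,1]$. Thus $Q(t)\ge c/(1+t)$ and $|Q'(t)|\le C/(1+t)^2$ for $t\ge0$. It follows that $Q(\lambda)=Q(z)\{1+O(\eta)\}$, and
\[
\frac{P(Z>x)}{1-G_f(x)}=e^{O(\e J^{3/2})}\big\{1+O(\eta)+O\big(\e(1+z)D_0^{1/2}\big)\big\}.
\]
By \eqref{J}, $(1+z)D_0^{1/2}\le C(1+J)^{3/2}$. Since $J\le L$ and $\e L^{3/2}\le C$, the lemma follows.\done

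\subsection{Proofs of the main results}\label{proofmain}

\noindent{\bf Proof of Theorem~\ref{thm4}.} Put $\beta=\nu/2$. By Lemmas~\ref{approx} and \ref{marginal}, $q$ is the $L^1$ limit of densities $q_j$ on $\R^f$ with regular $\beta$-self-concordant potentials. Let $X_j$ have density $q_j$, and put $W_j=-2\log q_j(X_j)$.

Let $g$ be continuous with at most quadratic growth. The function $u\mapsto ug(-2\log u)$, set equal to $0$ at $u=0$, is continuous, and on bounded sets it is bounded by a multiple of $\sqrt u$. The $q_j$ converge almost everywhere and have a common exponential bound. So $Eg(W_j)\to Eg(W)$ by dominated convergence. By \eqref{a1}, $\Var W>0$. The adjusted versions of $W_j$ therefore converge in distribution to $Z$. Consequently, \eqref{a3} holds for $Z$, and so does the conclusion of Lemma~\ref{cramer} for $L<2\beta^{1/3}$. This follows first at continuity points of the law of $Z$, and then everywhere by right continuity.

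Inequality \eqref{a3} is \eqref{BE}. For the second part of (a), Chernoff's bound gives
\begin{equation}\label{left}
G_f(\delta f)\le(\delta e^{1-\delta})^{f/2}\le(e\delta)^{1/2},\qquad0<\delta\le1/e.
\end{equation}
Put $x_0=f\nu^{-1/3}$. For $x\ge x_0$, the bound in \eqref{BE} is at most $C\nu^{-1/6}$. For $x<x_0$, both $P(Z\le x)$ and $G_f(x)$ are at most $G_f(x_0)+C\nu^{-1/6}\le C\nu^{-1/6}$.

For (b), let $x=c_f(\alpha)$. If $x\ge f$, we apply Lemma~\ref{cramer}, noting that $\log2\le L\le\nu^{1/3}<2\beta^{1/3}$. If $x<f$, then $\alpha\ge1-G_f(f)\ge c$. Also, $x\ge f/12$ by \eqref{left}, because $\alpha\le1/2$. In this case \eqref{rel} follows from \eqref{BE}.\done

\noindent{\bf Proof of Theorems~\ref{thm1} and \ref{thm3}.} The matrices $A_i$ are independent Wishart matrices with $n_i-1$ degrees of freedom. The density of $\bA$ is therefore proportional to
\[
\prod_{i=1}^k|A_i|^{\nu_i/2}\,e^{-\langle\Theta,\bA\rangle/2}.
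\]
If $\Theta\in\cL$, then $\langle\Theta,\bB\rangle=\langle\Theta,T\rangle$ is constant on $\Omega_T$. This proves \eqref{cond}. Applied to a positive definite $\Theta\in\cL$, it also shows that $\Omega_T$ is bounded.

We next identify $M$. Put $\hat\Theta_i=\nu_i\hat A_i^{-1}$. The first-order condition for $\hat\bA$ says that $\hat\Theta\in\cL$. Consider the concave function
\[
\ell(\Theta)=\sum_i\nu_i\log|\Theta_i|-\langle\Theta,\bA\rangle .
\]
Its gradient at $\hat\Theta$ is $\hat\bA-\bA\in\cL^\perp$, so $\hat\Theta$ maximizes $\ell$ over $\cL$. The unrestricted maximum is at $\Theta_i=\nu_iA_i^{-1}$. At both points $\langle\Theta,\bA\rangle=p\sum_i\nu_i$. The difference of the two maxima is thus $M$, as stated after \eqref{M}.

Now identify $T+\cL^\perp$ with a Euclidean space, and let
\[
F(\bB)=-\sum_{i=1}^k\frac{\nu_i}2\log|B_i|,\qquad\bB\in\Omega_T,
\]
with $F=\infty$ elsewhere. This function is $(\nu/2)$-self-concordant. Given $T$, we have $\bA\sim e^{-F}$ and $M=2F(\bA)-2F(\hat\bA)$. So $M$ differs from $-2$ times the conditional log-density of $\bA$ by a function of $T$. Theorem~\ref{thm4} with the identity map proves Theorem~\ref{thm1}. With the projection of $\cL^\perp$ onto $\cL_1\cap\cL^\perp$, it proves Theorem~\ref{thm3}.\done

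\noindent{\bf Proof of Theorem~\ref{thm2}.} Here $M=-\nu\log(1-r^2)$, where $r$ is the sample multiple correlation of the first variable with the others. Put $a=(\nu+2)/2$. By \eqref{cond}, $1-r^2$ is independent of $T$ and has the beta distribution with parameters $a$ and $f/2$.

Let $\Gamma_a$ be a gamma variable with shape $a$ and scale $1$. As $f\to\infty$, $M/\nu-\log(f/2)$ converges in distribution to $-\log\Gamma_a$. Its mean $\psi(a+f/2)-\psi(a)-\log(f/2)$ and its variance $\psi'(a)-\psi'(a+f/2)$ converge to those of the limit. Hence $Y_\nu$ is the standardized version of
\[
V=-\sqrt a\log(\Gamma_a/a),
\]
which is not normal. As $a\to\infty$,
\[
EV=\frac1{2\sqrt a}+O(a^{-3/2}),\qquad\Var V=1+O(a^{-1}).
\]
By Stirling's formula, $V$ has the log-concave density
\[
\frac{1+O(a^{-1})}{\sqrt{2\pi}}\exp\Big\{-a\Big(e^{-v/\sqrt a}-1+\frac v{\sqrt a}\Big)\Big\}.
\]
For $|v|\le\sqrt a$, the exponent is $-v^2/2+v^3/(6\sqrt a)+O(v^4/a)$.

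The region $|v|>\log a$ has probability $o(a^{-1})$ by log-concavity. Expanding the density on its complement gives
\[
P(V\le EV)=\frac12+\frac1{\sqrt{2\pi a}}\Big(\frac12-\frac13\Big)+O(a^{-1})=\frac12+\frac{1+o(1)}{6\sqrt{\pi\nu}} .
\]

Finally, let $\alpha=\exp(-\gamma\nu^{1/3})$. Then $z_\alpha^2\sim2\gamma\nu^{1/3}$, so $z_\alpha^3/(6\sqrt a)\to2\gamma^{3/2}/3$. We have $\{Y_\nu>z_\alpha\}=\{V>z\}$ with $z=z_\alpha+O(a^{-1/2})$, and $1-\Phi(z)\sim\alpha$. On $[z,z+1]$, the ratio of the density of $V$ to the standard normal density tends uniformly to $\exp(2\gamma^{3/2}/3)$. Both log-densities have slope at most $-z/2$ on $[z,\infty)$. So the interval $[z,z+1]$ carries a fraction $1-o(1)$ of both tail probabilities. This proves the last assertion.\done

\end{document}
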